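\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bo}{\boldsymbol{0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbb{I}}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
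\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf Change detection in INAR($p$) coefficients with the innovation laws\\[3pt] as a time-varying nuisance: a spectral threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\emph{We test whether the coefficients of an INAR($p$) process are constant. Under the null hypothesis the innovations are independent and their means have a known bound, but their law may be different at every time. Our test keeps its level at every sample size $n$. We study its power against stable alternatives with positive coefficients that contain two homogeneous stretches of polynomial length. On these stretches the innovation laws give mass to 0 and 1, and are compound Poisson if $p=1$. The smallest detectable change is governed by the joint spectral radius of the mean matrices obtained by tilting the offspring laws over the complex unit disc. Where this radius exceeds one, the minimax rate lies between two negative powers of $n$. Where it is below one, and the class of innovation laws is wide enough, the minimax rate is exactly of order $1/\log n$. The same test attains both upper bounds. For $p=1$ the transition occurs at the coefficient $1/3$.}
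\end{abstract}

\section{Introduction}

Consider the time-inhomogeneous INAR($p$) process
\begin{equation}\label{model}
X_k=\sum_{i=1}^p\sum_{j=1}^{X_{k-i}}\xi_{i,k,j}+\varepsilon_k,\qquad k=1,\dots,n,
\end{equation}
started from $X_0=\dots=X_{1-p}=0$. The variables $\xi_{i,k,j}$ and $\varepsilon_k$ are all independent. Each $\xi_{i,k,j}$ is Bernoulli with mean $\alpha_{i,k}$, and the innovation $\varepsilon_k$ has a law $G_k$ on $\NN_0=\{0,1,\dots\}$. We write $\bal_k=(\alpha_{1,k},\dots,\alpha_{p,k})$ and $\bX_k=(X_k,\dots,X_{k-p+1})$. If $X_k$ counts cases of a disease, the coefficients describe transmission and the innovations describe importation. Once a disturbance has been noticed, one wants to know which of the two has changed.

Pap and T.~Szab\'o (2013) divide the parameters of \eqref{model} into parameters of interest and nuisance parameters, and propose CUSUM tests for any chosen group. Their null hypothesis, however, keeps the nuisance parameters constant as well. So do those of Kang and Lee (2009) and Diop and Kengne (2021). A rejection therefore gives no guarantee that a coefficient has changed. For real-valued series there are methods for serial dependence that tolerate a moving mean, provided its variation in time is restricted (Dette, Wu, \& Zhou, 2019; Wei, Xie, \& Rahnev, 2021; Mies, 2022; Liu, Hao, Niu, Xiao, \& Ding, 2025). Our null hypothesis has no such restriction. It contains one unknown distribution for each observation.

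We assume throughout that $\EE\varepsilon_k\le M$ for all $k$, where $M\ge1$ is known, and we test
\[
\mathrm{H_0}:\qquad \bal_1=\dots=\bal_n\in[0,1]^p,\quad\text{with $G_1,\dots,G_n$ otherwise arbitrary.}
\]
Some restriction of this kind is necessary, because without one, zero coefficients and deterministic innovations reproduce every path.

To describe the alternatives, fix $\beta\in(0,1)$, $c\in(0,1/\ee]$ and a compact subset $K$, with nonempty interior, of the stable region
\[
\cS:=\{\ba\in(0,1)^p: a_1+\dots+a_p<1\}.
\]
Let $\cG$ be the set of laws $G$ on $\NN_0$ with mean at most $M$ and $G(0),G(1)\ge c$. A \emph{homogeneous stretch} is an interval of at least $n^\beta$ times on which $(\bal_k,G_k)$ has a constant value $(\bal,G)$ with $G\in\cG$. When $p=1$ we also require $G$ to be compound Poisson, as the Poisson and negative binomial laws are. With $|\cdot|$ the maximum norm, the alternative is
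\begin{align*}
\mathrm{H_A}(\Delta):\qquad&\text{$\bal_k\in K$ for all $k$, and there are two homogeneous stretches}\\
&\text{whose coefficient vectors satisfy $|\bal'-\bal''|\ge\Delta$.}
\end{align*}
The positions of the stretches are unknown, and their innovation laws may differ. Single, epidemic and multiple changes all fit this form. For a fixed $\delta\in(0,1/2)$, let $\Delta_n^*$ be the infimum of those $\Delta$ for which some test has both error probabilities at most $\delta$, uniformly over $\mathrm{H_0}$ and $\mathrm{H_A}(\Delta)$.

We prove that $\Delta_n^*$ always tends to zero, and that its speed has a phase transition inside the stable region. The transition is located by a joint spectral radius $\rho_*(\ba)$, defined in \eqref{rhostar}. If $\rho_*>1$ on $K$, then $\Delta_n^*$ is polynomially small. If $\rho_*<1$ at an interior point of $K$, and $\cG$ is wide enough, then $\Delta_n^*$ is of exact order $1/\log n$. In the latter case a jump of the coefficients, far larger than the parametric scale $n^{-1/2}$, can be imitated by varying the innovation laws alone.

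The closest phenomenon known to us is the nearly logarithmic minimax rate for the variance of independent Gaussian observations with arbitrary bounded means (Kotekal, 2024). Two of our tools have precedents in other subjects. Inverting a thinning by generating functions and complex analysis is familiar from population recovery and trace reconstruction (Moitra \& Saks, 2013; Nazarov \& Peres, 2016; De, O'Donnell, \& Servedio, 2019). The use of an invariant cone to show that products of signed operators define a probability law goes back to Heller (1965). We know of no earlier appearance of the threshold $\rho_*=1$.

Section 2 constructs the scores and Section 3 the test. Section 4 states the upper and lower bounds, and Section 5 computes the threshold in examples. The proofs under the two hypotheses are in Appendices A and B, and auxiliary calculations are in Appendix C. We write $|\bx|_1$ for the sum of the coordinates of $\bx\ge\bo$, $\be_q$ for the $q$-th unit vector, $\rho(\cdot)$ for the spectral radius, $[w^\ell]$ for a Taylor coefficient at $w=0$, and $(\cF_k)$ for the natural filtration of the process.

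\section{The tilted mean matrices and the construction of the scores}

\subsection{Tilted mean matrices}

Weighting a Bernoulli($a_i$) variable $\xi$ by $w^\xi$ changes its mean to
\[
\tilde a_i(w):=\frac{a_iw}{1-a_i+a_iw}.
\]
We allow $w$ to be complex. For $\ba\in\cS$ put
\begin{equation}\label{rhostar}
\bA(w):=\begin{bmatrix}\tilde a_1(w)&\cdots&\tilde a_{p-1}(w)&\tilde a_p(w)\\1&\cdots&0&0\\ \vdots&\ddots&\vdots&\vdots\\0&\cdots&1&0\end{bmatrix},\qquad
\rho_*(\ba):=\sup_{m\ge1}\ \sup_{|w_1|,\dots,|w_m|<1}\rho\bigl(\bA(w_m)\cdots\bA(w_1)\bigr)^{1/m},
\end{equation}
where poles are left out of the supremum. The usual stability condition is $\rho(\bA(1))<1$. If some $a_i\ge1/2$, then a coefficient of the characteristic polynomial of $\bA(w)$ is unbounded on the disc, so $\rho_*(\ba)=\infty$.

\subsection{Scores}

Fix a candidate $\ba\in[0,1]^p$ for the common coefficient vector. Each score $\phi$ has an initial state $\bx\in\NN_0^p$, a span $m$ and a size. Its value $\phi_k\in[-1,1]$ is a function of $\bX_{k-1},X_k,\dots,X_{k+m-1}$ that vanishes unless $\bX_{k-1}=\bx$.

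\emph{Scores of the first kind} use the fact that a bounded innovation mean matters little after a large count. For $1\le q\le p$ and $1\le x\le n$ they are
\begin{equation}\label{first}
\ind\{\bX_{k-1}=x\be_q\}\Bigl(a_q-\Bigl(\frac{X_k}{x}\wedge1\Bigr)\Bigr),\qquad
\ind\{\bX_{k-1}=x\be_q\}\Bigl(\Bigl(\frac{X_k}{x}\wedge1\Bigr)-\Bigl(\Bigl(a_q+\frac Mx\Bigr)\wedge1\Bigr)\Bigr).
\end{equation}
They have span 1 and size $x$.

\emph{Scores of the second kind} undo the thinning. They are used when all $a_i<1$. Let
\[
U_\ell(\bx,y):=[w^\ell]\ w^y\prod_{i=1}^p(1-a_i+a_iw)^{-x_i},
\]
which is zero for $y>\ell$. For a word $\bl=(\ell_1,\dots,\ell_m)\in\NN_0^m$, $m\ge1$, set
\[
W_k:=\prod_{j=1}^mU_{\ell_j}(\bX_{k+j-2},X_{k+j-1}).
\]
If $\ba$ is correct, $W_k$ is an unbiased estimate of the probability that $(\varepsilon_k,\dots,\varepsilon_{k+m-1})=\bl$. We check only that this probability lies in $[0,1]$, through the scores
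\begin{equation}\label{second}
-\ind\{\bX_{k-1}=\bx\}\,W_k/B,\qquad \ind\{\bX_{k-1}=\bx\}\,(W_k-1)/B.
\end{equation}
Here $B$ is one plus the largest possible value of $|W_k|$ when $\bX_{k-1}=\bx$. These scores have span $m$ and size $|\bx|_1+m+\ell_1+\dots+\ell_m$. We use all those of size at most $\log_2n$.

Let $Z_n$ be the total number of scores of both kinds. There are $2^s-1$ words with $m+\sum_j\ell_j\le s$, so $Z_n=O(n^2)$.

\section{Testing procedure}

\begin{defi}
A candidate $\ba$ is \emph{excluded} if one of its scores, of span $m$ say, satisfies
\begin{equation}\label{excl}
\sum_{j=0}^{t-1}\phi_{k+jm}>\sqrt{2t\log(n^2Z_n/\delta)}
\end{equation}
for some $k,t\ge1$ with $k+tm-1\le n$. Let $\cC_n\subset[0,1]^p$ be the set of candidates that are not excluded.
\end{defi}

\noindent\textbf{Test}: Reject $\mathrm{H_0}$ if $\cC_n$ is empty.

\begin{Thm}\label{level}
If $\mathrm{H_0}$ holds with coefficient vector $\ba$, then $\PP(\ba\in\cC_n)\ge1-\delta$ for every $n$. In particular, the test has level $\delta$.
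\end{Thm}

The procedure depends only on $n$, $p$, $M$ and $\delta$. Theorem \ref{level} does not require stability.

\section{The test under the alternative hypothesis}

\subsection{Rates of consistency}

\begin{Thm}\label{upper}
Consider processes with $\bal_k\in K$ for all $k$ that have a homogeneous stretch, and let $\bal$ be the coefficient vector of that stretch. The following limits are uniform over all such processes.
\begin{enumerate}
\item[\textup{(i)}] There is a constant $C$ such that $\PP\bigl(|\ba-\bal|\le C/\log n\text{ for all }\ba\in\cC_n\bigr)\to1$.
\item[\textup{(ii)}] If $\rho_*>1$ throughout $K$, there is $\gamma>0$ such that $\PP\bigl(|\ba-\bal|\le n^{-\gamma}\text{ for all }\ba\in\cC_n\bigr)\to1$.
\end{enumerate}
The constants $C$ and $\gamma$ depend only on $p,K,c,M$ and $\beta$. Part \textup{(ii)} does not need the compound Poisson condition.
\end{Thm}

\subsection{Changes that no test can detect}

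\begin{Thm}\label{lower}
Let $\ba\in\cS$ and $\rho_*(\ba)<1$. There are a negative binomial law $H$ and constants $M_0,\kappa>0$, depending only on $\ba$, with the following property. If the innovations are i.i.d.\ with law $H$ and $\max_k|\bal_k-\ba|\le\kappa/\log n$, then every test $\varphi:\NN_0^n\to[0,1]$ satisfies
\[
\EE\varphi\le\sup\EE_0\varphi+O(1/n).
\]
The supremum is over processes \eqref{model} with constant coefficient vector $\ba$ and $\EE_0\varepsilon_k^6\le M_0^6$ for all $k$. The error term is uniform in $\varphi$ and in $(\bal_k)$.
\end{Thm}

The undetectable alternatives thus include the simplest one of Pap and T.~Szab\'o, in which one coefficient jumps once and the innovation law never changes. The null processes that imitate it have bounded sixth moments, the order of moment used in that paper.

\begin{Cor}\label{minimax}
For some constant $C$ and all large $n$ the following hold.
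\begin{enumerate}
\item[\textup{(i)}] If $\rho_*>1$ throughout $K$, then $C^{-1}n^{-1/2}\le\Delta_n^*\le Cn^{-\gamma}$ for some $\gamma>0$.
\item[\textup{(ii)}] If $\rho_*<1$ at an interior point of $K$, and $c$ is small enough and $M$ large enough in terms of that point, then
\[
\frac1{C\log n}\le\Delta_n^*\le\frac C{\log n}.
\]
\end{enumerate}
The test of Section 3 attains both upper bounds, and $\Delta_n^*\le C/\log n$ holds without any condition on $\rho_*$.
\end{Cor}

\begin{remark}
Suppose that the null hypothesis is enlarged so that the law of $\varepsilon_k$ may depend on $\bX_{k-1}$. Then, for $M$ large enough, a lower bound of order $1/\log n$ holds at every $\ba\in\cS$ with $\max_ia_i<1/2$ (see \ref{feedback}). For $p=1$ and $1/3<a<1/2$, for example, the polynomial rate is therefore due to the independence of the innovations from the past. Our test exploits this independence through words of length up to order $\log n$.
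\end{remark}

\begin{remark}
We do not determine the best exponent $\gamma$, nor the rate when $\rho_*=1$. The test is designed for the rates, and we make no claim about its power in small samples.
\end{remark}

\section{Illustration}

Both phases occur for every $p$, and along the diagonal the threshold is explicit.

\begin{Pro}\label{examples}
Let $\ba\in\cS$.
\begin{enumerate}
\item[\textup{(i)}] If $p=1$ and $a<1/2$, then $\rho_*(a)=a/(1-2a)$.
\item[\textup{(ii)}] If $\max_ia_i<1/2$ and $\sum_ia_i/(1-2a_i)<1$, then $\rho_*(\ba)<1$. If $a_p>1/3$, then $\rho_*(\ba)>1$.
\item[\textup{(iii)}] Let $a_1=\dots=a_p=a$ and $\mu_p:=\max_{|z|=1}|1-z-\dots-z^p|$. Then $\rho_*(\ba)<1$ if $a<1/(1+\mu_p)$, and $\rho_*(\ba)>1$ if $a>1/(1+\mu_p)$.
\end{enumerate}
\end{Pro}

We have $\mu_1=2$ and $\mu_2=\sqrt5$. The threshold is therefore $1/3$ for INAR(1). For INAR(2) with equal coefficients it is $1/(1+\sqrt5)\approx0.309$, while stability extends to $1/2$. Pap and T.~Szab\'o fit INAR(1) coefficients of $0.306$ to a polio series and $0.892$ to the later part of a series of drunkenness intakes. These values lie on opposite sides of the threshold, with $\rho_*\approx0.79$ and $\rho_*=\infty$.

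\appendix

\section{The process under the null hypothesis}

\begin{proof}[Proof of Theorem \ref{level}]
Let $g_k$ be the generating function of $G_k$. For $|w|\le1$,
\begin{equation}\label{pgf}
\EE(w^{X_k}\mid\cF_{k-1})=g_k(w)\prod_{i=1}^p(1-\alpha_{i,k}+\alpha_{i,k}w)^{X_{k-i}}.
\end{equation}
On $\{\bX_{k-1}=x\be_q\}$ the variable $X_k$ is the sum of a Binomial($x,\alpha_{q,k}$) variable and $\varepsilon_k$. Hence on this event
\begin{equation}\label{sandwich}
\alpha_{q,k}\le\EE\bigl((X_k/x)\wedge1\mid\cF_{k-1}\bigr)\le(\alpha_{q,k}+M/x)\wedge1.
\end{equation}
Now let $\bal_k=\ba$ for all $k$. If all $a_i<1$, then \eqref{pgf} gives $\EE(U_\ell(\bX_{k-1},X_k)\mid\cF_{k-1})=G_k(\ell)$. This number is not random, so successive conditioning yields
\[
\EE(W_k\mid\cF_{k-1})=\prod_{j=1}^mG_{k+j-1}(\ell_j)\in[0,1].
\]
Every score of $\ba$ thus satisfies $\EE(\phi_k\mid\cF_{k-1})\le0$. The sums in \eqref{excl} are supermartingales in $t$ with increments in $[-1,1]$. By the Azuma--Hoeffding inequality, each event \eqref{excl} has probability at most $\delta/(n^2Z_n)$. There are at most $n^2Z_n$ such events.
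\end{proof}

\section{The process under the alternative hypothesis}

\subsection{Transfer operators}

Both the upper and the lower bound rest on one family of operators. Consider a time step with true parameters $(\bal,G)$, and let $g$ be the generating function of $G$. Let $P(\bx,y)$ be the probability that the next count is $y$ when the state is $\bx$. The new state is then $(y;\bx):=(y,x_1,\dots,x_{p-1})$.

Fix a candidate $\ba\in\cS$. For $\bet\in\CC^p$, with $\eta_{p+1}:=0$, define $\bu(w,\bet)$ by
\begin{equation}\label{u}
1+u_i(w,\bet)=\frac{1-\alpha_i+\alpha_iw(1+\eta_1)}{1-a_i+a_iw}\,(1+\eta_{i+1}).
\end{equation}
If $\bal=\ba$, then
\begin{equation}\label{lin}
u_i(w,\bet)=(\bA(w)^\top\bet)_i+\tilde a_i(w)\eta_1\eta_{i+1}.
\end{equation}
On polynomials $F(\bet)$ with real coefficients put
\[
(T_\ell F)(\bet):=[w^\ell]\ g\bigl(w(1+\eta_1)\bigr)F\bigl(\bu(w,\bet)\bigr).
\]
The polynomials $v_{\bx}(\bet):=\prod_i(1+\eta_i)^{x_i}$ form a basis, and $v_{\bx}(\bo)=1$. Let $Q(\bx,j):=[w^j]\prod_i(1-a_i+a_iw)^{x_i}$ be the offspring law under the candidate. By \eqref{pgf},
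\[
\sum_yP(\bx,y)\,w^y\,v_{(y;\bx)}=\prod_i(1-a_i+a_iw)^{x_i}\sum_\ell w^\ell\,T_\ell v_{\bx}.
\]
Comparing coefficients before and after division by the product gives
\begin{align}
\sum_{\ell\le y}Q(\bx,y-\ell)\,T_\ell v_{\bx}&=P(\bx,y)\,v_{(y;\bx)},\label{forward}\\
T_\ell v_{\bx}&=\sum_{y\le\ell}P(\bx,y)\,U_\ell(\bx,y)\,v_{(y;\bx)}.\label{backward}
\end{align}
Let $\cP_D$ be the space of polynomials of degree at most $D$ in each variable. By \eqref{backward}, it is invariant under $T_\ell$ for $\ell\le D$. Write $T_{\bl}:=T_{\ell_m}\cdots T_{\ell_1}$. Iterating \eqref{backward} shows that, within a homogeneous stretch,
\begin{equation}\label{EW}
\EE(W_k\mid\bX_{k-1}=\bx)=(T_{\bl}v_{\bx})(\bo).
\end{equation}

\subsection{A criterion for exclusion}

Until the end of \ref{proofii} we assume the conditions of Theorem \ref{upper}. Let $I$ be a part of the stretch with exactly $N:=\lceil n^\beta\rceil$ times, and let $(\bal,G)$ be its parameters. Constants denoted by $C$ depend only on $p,K,c,M$. Put
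\[
L:=\lfloor\vartheta\log N\rfloor,
\]
where $\vartheta>0$ will be small. The \emph{drift} of a score with initial state $\bx$ is $\EE(\phi_k\mid\bX_{k-1}=\bx)$, computed under $(\bal,G)$. A state is \emph{$C_1$-accessible} if, for some $t\le L$, the homogeneous chain started at $\bo$ is in that state at time $t$ with probability at least $\ee^{-C_1L}$.

\begin{Lem}\label{criterion}
Let $C_1\ge1$ and $\vartheta=1/(40(C_1+1))$. With probability tending uniformly to one, every candidate is excluded that has a score of size at most $2L$ with a $C_1$-accessible initial state and drift at least $\ee^{-C_1L}$.
\end{Lem}

\begin{proof}
Since $2L\le\log_2n$, the test uses all scores of size at most $2L$.

We first count visits. Cut the first half of $I$ into blocks of length $p+L$; for large $n$ there are at least $N/(5L)$ of them. By Lemma \ref{moments}(i) and Markov's inequality, with probability $1-O((\log N)^{-1/2})$ at least half of the blocks are entered from a state with $|\bX|_1\le\sqrt{\log N}$. From such a state the chain is at $\bo$ after $p$ steps with probability at least $\exp(-C\sqrt{\log N})$, because it suffices that all trials fail and all innovations vanish. It then reaches a given accessible state within the block with probability at least $\ee^{-C_1L}$.

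By the Azuma--Hoeffding inequality, the number of blocks in which this happens is within $N^{0.6}$ of its compensator, except with probability $2\exp(-N^{0.2}/2)$. So, with probability tending to one, every accessible state with $|\bx|_1\le2L$ is visited at least $N\ee^{-(C_1+1)L}$ times in the first half of $I$.

Next consider a score of size at most $2L$, with initial state $\bx$ and span $m$. Whatever $\ba$ is, the score is a linear combination, with coefficients in $[-2,2]$, of at most $4^L$ indicators of the form
\[
\ind\{\bX_{k-1}=\bx\}\quad\text{or}\quad\ind\{\bX_{k-1}=\bx,\ X_k=y_1,\dots,X_{k+m-1}=y_m\},\qquad m+\textstyle\sum_jy_j\le2L.
\]
Sum each indicator over those $k$ in one residue class modulo $m$ for which $k,\dots,k+m-1\in I$. These sums do not depend on $\ba$, and their total number is polynomial in $N$. With probability tending to one, all of them are within $N^{0.6}$ of their compensators.

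Some residue class contains a fraction $1/m\ge1/(2L)$ of the visits. Along it, the sum of a score as in the statement is at least
\[
\frac N{2L}\,\ee^{-(2C_1+1)L}-2\cdot4^LN^{0.6}\ge N^{0.9}
\]
for large $n$. The threshold in \eqref{excl} is $O(\sqrt{N\log n})$, so the candidate is excluded.
\end{proof}

We will apply the lemma finitely many times, with constants that do not depend on $\vartheta$. Take $C_1$ to be the largest of these constants, and fix $\vartheta$ accordingly.

\subsection{Proof of Theorem \ref{upper}(i)}\label{proofi}

\emph{Preliminary localization.} For fixed $D$ and large $n$, every state in $\{0,\dots,D\}^p$ is accessible. Indeed, let all trials at lag $p$ succeed, let all other trials fail, and use only the innovations 0 and 1. This reaches any such state at time $pD$ with probability bounded below.

By \eqref{sandwich},
\begin{equation}\label{drift1}
\text{if $|a_q-\alpha_q|\ge2M/x$, then one of the scores \eqref{first} has drift at least $M/x$.}
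\end{equation}
Taking $x$ fixed and large, we see that for every fixed $d_0>0$,
\begin{equation}\label{local}
\PP\bigl(|\ba-\bal|\le d_0\text{ for all }\ba\in\cC_n\bigr)\to1.
\end{equation}
From now on we may therefore restrict $\ba$ to a compact neighbourhood $K'\subset\cS$ of $K$. Cauchy's estimate on a small circle gives $|U_\ell(\bx,y)|\le C^{\ell+|\bx|_1}$ there. If $W_k\ne0$, then $X_{k+j-1}\le\ell_j$ for all $j$, and each count occurs in at most $p$ states. Consequently
\begin{equation}\label{B}
B\le\ee^{CL}\qquad\text{for all scores \eqref{second} of size at most $2L$.}
\end{equation}
We now show that all candidates with $|\ba-\bal|\ge2M/L$ satisfy the condition of Lemma \ref{criterion}. This will prove (i).

\emph{The case $p\ge2$.} Start with one immigrant and admit no others. Let every trial succeed until the first time $t$ at which $x:=X_t\ge L$. Along this path $X_{j-1}+X_{j-2}\le X_j\le2X_{j-1}$ after the first step. Hence $x\le2L$, $t=O(\log L)$, and only $O(L)$ trials are involved. After time $t$, let all trials fail except the lag-$p$ trials of these $x$ individuals. The chain then passes through $x\be_1,\dots,x\be_p$. This path has probability at least $\ee^{-CL}$, so these states are accessible, and \eqref{drift1} applies.

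\emph{The case $p=1$.} Write $g(w)=\exp\sum_{j\ge1}\lambda_j(w^j-1)$, where $\lambda_j\ge0$ and $\sum_j\lambda_j\le M$. Put $z:=-(1-a)/a$. Choose $z_0\ge1$ with $|z|\le z_0$ for all $a\in K'$, and let $R_0:=\ee^4z_0$.

Suppose first that $\sum_{j\le L+1}\lambda_jR_0^j>L$. Then $\lambda_j\ge L(2R_0)^{-j}$ for some $j\le L+1$. With $b=\lceil L/j\rceil\le L$ and $x=jb\in[L,2L]$,
\[
G(x)\ge\ee^{-M}\lambda_j^b/b!\ge\ee^{-M}(2R_0)^{-2L}.
\]
So $x$ is accessible, and \eqref{drift1} applies again.

Suppose instead that $\sum_{j\le L+1}\lambda_jR_0^j\le L$. The entire function
\[
f(w)=\sum_yf_yw^y:=(1-\alpha+\alpha w)\exp\Bigl(\sum_{j\le L+1}\lambda_jw^j-\sum_{j\ge1}\lambda_j\Bigr)
\]
has nonnegative coefficients, and $f_y=P(1,y)$ for $y\le L+1$. For the one-letter words $\ell\in\{L,L+1\}$ we therefore have
\[
\EE(W_k\mid X_{k-1}=1)=\frac{z^{-\ell}}{1-a}\sum_{y\le\ell}f_yz^y.
\]
Since $1-\alpha+\alpha z=(a-\alpha)/a$ and $|a-\alpha|\ge1/L$,
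\[
|f(z)|\ge\frac{\ee^{-M-L}}L,\qquad\text{while}\qquad\sum_{y>L}f_y|z|^y\le\ee^{-4L}f(R_0)\le R_0\ee^{-3L}.
\]
For large $n$ the two partial sums thus have the same sign and modulus at least $\ee^{-2L}$. As $z<0$, one of the two expectations is at most $-z_0^{-L-1}\ee^{-2L}$. By \eqref{B}, the first score in \eqref{second} then has drift at least $\ee^{-CL}$. Its size is at most $L+3\le2L$, and its initial state 1 is accessible. \qed

\subsection{Proof of Theorem \ref{upper}(ii)}\label{proofii}

We find a word whose operator expands, and then show that the expansion becomes visible in \eqref{EW} as soon as $\ba\ne\bal$.

\begin{Lem}\label{expand}
Let $\ba=\bal\in\cS$, $\rho_*(\ba)>1$ and $G\in\cG$. There are an integer $D$ and a word $\bl$ with letters at most $D$ such that $T_{\bl}$ has spectral radius greater than one on $\cP_D$.
\end{Lem}

\begin{proof}
By \eqref{lin}, $T_\ell$ does not lower the order of vanishing at $\bo$. For $D\ge\max(\nu,\ell_1,\dots,\ell_m)$, the operator $T_{\bl}$ on $\cP_D$ is therefore block triangular with respect to total degree. Its diagonal block on the homogeneous polynomials of degree $\nu$ is
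\[
F\mapsto[w_1^{\ell_1}\cdots w_m^{\ell_m}]\ F(\bB^\top\bet)\prod_jg(w_j),\qquad\bB:=\bA(w_m)\cdots\bA(w_1).
\]
Let $\chi_\nu(\bB)$ be the trace of $F\mapsto F(\bB^\top\bet)$ on these polynomials. It is the complete homogeneous symmetric polynomial of degree $\nu$ in the eigenvalues of $\bB$, so
\begin{equation}\label{molien}
\sum_{\nu\ge0}\chi_\nu(\bB)t^\nu=\frac1{\det(\boldsymbol I-t\bB)}.
\end{equation}

Suppose the lemma is false. Then every block has trace of modulus at most its dimension, which is at most $(\nu+1)^p$. These traces are the Taylor coefficients of $\chi_\nu(\bB)\prod_jg(w_j)$. The Taylor series thus converges in the open unit polydisc, and the identity theorem gives, away from the poles,
\[
|\chi_\nu(\bB)|\prod_j|g(w_j)|\le(\nu+1)^p\prod_j(1-|w_j|)^{-1}.
\]
If no $g(w_j)$ vanishes, \eqref{molien} therefore converges for $|t|<1$, and so $\rho(\bB)\le1$. The zeros of $g$ are isolated, so by continuity $\rho(\bB)\le1$ at all points in \eqref{rhostar}. This contradicts $\rho_*(\ba)>1$.
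\end{proof}

In the rest of this subsection, $\|F\|$ is the largest modulus of a coefficient of $F$, and $d:=|\bal-\ba|$. The set $\cG$ is compact in total variation, by tightness and Fatou's lemma.

\begin{Lem}\label{observe}
For every $D$ there are $D'$ and $d_0\in(0,1)$ with the following property. If $\bal\in K$, $G\in\cG$, $0<d\le d_0$ and $F\in\cP_D$, then
\[
|(T_{\bl'}F)(\bo)|\ge d_0\,d^{\,pD}\|F\|
\]
for some word $\bl'$ of length at most $2p+1$ with letters at most $D'$.
\end{Lem}

\begin{proof}
Put $\bet^{(0)}=\bo$ and $\bet^{(j)}=\bu(w_j,\bet^{(j-1)})$. By the definition of $T_\ell$,
\begin{equation}\label{gen}
(T_{\ell_1}\cdots T_{\ell_m}F)(\bo)=[w_1^{\ell_1}\cdots w_m^{\ell_m}]\ F(\bet^{(m)})\prod_{j=1}^mg\bigl(w_j(1+\eta_1^{(j-1)})\bigr).
\end{equation}
The rescaled polynomial $F(d\,\cdot)$ has norm at least $d^{\,pD}\|F\|$. If the lemma fails, there is therefore a sequence of $(\bal,\ba,G,F)$ with $d\to0$ and $\|F(d\,\cdot)\|=1$ along which every coefficient \eqref{gen} with $m\le2p+1$ tends to zero. Pass to a subsequence on which $\ba$ and $G$ converge, and keep the same letters for their limits. We may also assume that $F(d\,\cdot)\to\widetilde F\ne0$ and $(\bal-\ba)/d\to\boldsymbol h\ne\bo$.

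By \eqref{u}, $\bet^{(j)}/d$ converges uniformly on a small polydisc to $\bze^{(j)}$, where $\bze^{(0)}=\bo$, $\zeta_{p+1}^{(j)}:=0$ and
\begin{equation}\label{zeta}
\zeta_i^{(j)}=\zeta_{i+1}^{(j-1)}+\frac{a_iw_j\zeta_1^{(j-1)}+h_i(w_j-1)}{1-a_i+a_iw_j}.
\end{equation}
Since $g(0)>0$, it follows that $\widetilde F(\bze^{(m)})\equiv0$ for $m\le2p+1$. We obtain a contradiction by showing that one of the maps $(w_1,\dots,w_m)\mapsto\bze^{(m)}$ has rank $p$ somewhere, so that its image contains an open set.

Let $q$ be the first index with $h_q\ne0$. By \eqref{zeta}, $\zeta_1^{(j)}=0$ for $j<q$, and $\zeta_1^{(q)}=h_q(w_1-1)/(1-a_q+a_qw_1)$ is nonconstant. Moreover,
\[
\frac{\partial\zeta_i^{(j)}}{\partial w_j}\Big|_{w_j=0}=c_i\bigl(\zeta_1^{(j-1)}\bigr),\qquad c_i(y):=\frac{a_i(1-a_i)y+h_i}{(1-a_i)^2},
\]
and each $c_i$ is a nonconstant affine function. Hence every coordinate of $\bze^{(q+1)}$ is nonconstant.

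Take $m=q+1+p$ and differentiate with respect to the last $p$ variables at $w_{q+2}=\dots=w_m=0$. A step \eqref{zeta} with $w_j=0$ shifts the coordinates by one place and adds a constant. So for $1\le j\le p$ the vector $\partial\bze^{(m)}/\partial w_{q+1+j}$ vanishes beyond its $j$-th coordinate, and that coordinate equals
\[
c_p\bigl(\zeta_1^{(q+j)}\bigr)=c_p\bigl(\zeta_j^{(q+1)}+\text{const}\bigr).
\]
The Jacobian is triangular. Its determinant is a product of analytic functions of $w_1,\dots,w_{q+1}$, none of which is identically zero, so it is nonzero somewhere.
\end{proof}

We now prove part (ii). The matrix of $T_{\bl}$ on $\cP_D$ is continuous in $(\bal,\ba,G)$, and $K\times\cG$ is compact. Lemma \ref{expand} therefore provides $D$, $\Lambda>1$, $d_0>0$ and a finite list of words such that, whenever $d\le d_0$, one word $\bl$ of the list has $\rho(T_{\bl}|_{\cP_D})\ge\Lambda$. Decrease $d_0$ so that Lemma \ref{observe} applies and $\ba\in K'$. By \eqref{local}, only candidates with $d\le d_0$ remain to be considered.

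The $v_{\bx}$ with $\bx\in\{0,\dots,D\}^p$ form a basis of $\cP_D$. So for every $t$ one of them satisfies $\|T_{\bl}^tv_{\bx}\|\ge\Lambda^t/C$. For $d>0$, Lemma \ref{observe} then gives a word $\bl'$ with
\[
|(T_{\bl'}T_{\bl}^tv_{\bx})(\bo)|\ge d_0\,d^{\,pD}\Lambda^t/C.
\]
The right-hand side is at least 2 for some $t\le C(1+\log(1/d))$. Consider the word made of $t$ copies of $\bl$ followed by $\bl'$. By \eqref{EW}, one of its two scores \eqref{second} with initial state $\bx$ has drift at least $1/B$.

If $d\ge n^{-\gamma}$, the size of this score is at most $C(1+\gamma\log n)$. For $\gamma$ small enough this is at most $2L$ for all large $n$. The state $\bx$ is accessible by \ref{proofi}, and $1/B\ge\ee^{-CL}$ by \eqref{B}. Lemma \ref{criterion} excludes all these candidates simultaneously. \qed

\subsection{Proof of Theorem \ref{lower}}

Identity \eqref{forward} represents the true process as one with coefficients $\ba$, driven by a signed measure on innovation sequences. We show that, after a truncation, this measure is a positive mixture of product laws with bounded sixth moments.

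\emph{Step 1: a contracting norm.} Since $\rho_*(\ba)<1$, all $a_i<1/2$, and $\bA(w)$ is analytic on a neighbourhood of the closed unit disc. The theorem of Berger and Wang (1992) states that, for a bounded set $\Sigma$ of square matrices,
\[
\sup_m\ \sup_{\bB\in\Sigma^m}\rho(\bB)^{1/m}=\lim_{m\to\infty}\ \sup_{\bB\in\Sigma^m}\|\bB\|^{1/m},
\]
where $\Sigma^m$ is the set of products of $m$ elements. Fix $\lambda_0\in(\rho_*(\ba),1)$. Following Rota and Strang (1960), define a norm on $\CC^p$ by
\[
|\bet|_*:=\sup_{m\ge0}\ \sup_{|w_j|<1}\lambda_0^{-m}\,|\bA(w_1)^\top\cdots\bA(w_m)^\top\bet|.
\]
It is finite and dominates $|\cdot|$, and $\bA(w)^\top$ has operator norm at most $\lambda_0$ for $|w|<1$. By continuity there are $R>1$ and $\lambda_1<1$ such that, on $|w|\le R$, this matrix is analytic with operator norm at most $\lambda_1$.

\emph{Step 2: the constants.} Put $\lambda=(1+\lambda_1)/2$ and $\omega=(1-\lambda)/8$. Fix $r\in(1/R,1)$ and let $C_0=\sum_{i\ge0}(rR)^{-i}$. Choose an integer $\nu\ge2$ with $\nu^{-1}\sum_ii^2(rR)^{-i}\le\omega/3$, and set
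\[
H(\ell):=\binom{\nu+\ell-1}\ell(1-r)^\nu r^\ell.
\]
Choose $M_0\ge1$ with $2\sum_{\ell>M_0}\ell^6H(\ell)\le\omega H(0)/3$. We will take $\kappa\le1$, so that $|\bal_k|_1\le(1+|\ba|_1)/2$ for large $n$. By Lemma \ref{moments}(ii), there is then a constant $C_2$ such that $J:=\lceil C_2\log n\rceil$ satisfies
\begin{equation}\label{tails}
\sum_{\ell>J}H(\ell)=O(n^{-2}),\qquad\PP\Bigl(\max_{k\le n}X_k>J\Bigr)=O(n^{-1}).
\end{equation}
Let $s=\sigma/J$, where $\sigma>0$ satisfies $C_0(\ee^\sigma-1)\le\omega/3$.

Let $\bu_k$ and $T_{k,\ell}$ correspond to the true parameters $(\bal_k,H)$ and the candidate $\ba$. For $|w|\le R$ and $|\bet|_*\le s$, formulas \eqref{u} and \eqref{lin} give $|\bu_k(w,\bet)-\bA(w)^\top\bet|_*\le C(s^2+\kappa/\log n)$, with $C$ depending only on $\ba$. So for $\kappa$ small enough and $n$ large,
\begin{equation}\label{contract}
|\bu_k(w,\bet)|_*\le\lambda s,\qquad|\bu_k(w,\bo)|_*\le\omega s.
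\end{equation}
From now on $\|F\|:=\sup\{|F(\bet)|:\bet\in\CC^p,\ |\bet|_*\le s\}$. We suppress $k$ where possible.

\emph{Step 3: each $T_\ell$ is nearly a composition operator.} Write $F(\bu(w,\bet))=\sum_if_i(\bet)w^i$. By \eqref{contract} and Cauchy's estimate, $\|f_i\|\le R^{-i}\|F\|$. Put $y_\ell=\ell/(r(\nu+\ell-1))$ for $\ell\ge0$, and $y_\ell=H(\ell)=0$ for $\ell<0$. Then $0\le y_\ell\le1/r$ and $|y_\ell-y_{\ell-1}|\le1/(r\nu)$. For all $\ell,i\ge0$ we have $H(\ell-i)/H(\ell)=y_\ell y_{\ell-1}\cdots y_{\ell-i+1}$, and hence
\[
\frac{H(\ell-i)}{H(\ell)}\le r^{-i},\qquad\Bigl|\frac{H(\ell-i)}{H(\ell)}-y_\ell^i\Bigr|\le\frac{i^2r^{-i}}\nu.
\]
Now $T_\ell F=\sum_{i\le\ell}H(\ell-i)(1+\eta_1)^{\ell-i}f_i$, and $|(1+\eta_1)^{\ell-i}-1|\le\ee^\sigma-1$ when $i\le\ell\le J$. It follows that
\begin{align}
|(T_\ell F)(\bo)|&\le C_0H(\ell)\|F\|,&&\ell\ge0,\label{E1}\\
\bigl\|H(\ell)^{-1}T_\ell F-F(\bu(y_\ell,\cdot))\bigr\|&\le\tfrac23\,\omega\|F\|,&&0\le\ell\le J.\label{E2}
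\end{align}

\emph{Step 4: the null innovation laws.} Let $G^{(0)}$ be the point mass at 0. For $1\le b\le J$, let $G^{(b)}$ put mass $\pi_b:=1\wedge(M_0/b)^6$ at $b$ and the remaining mass at 0. All these laws have sixth moment at most $M_0^6$. Define
\[
\widehat T_b:=\pi_b^{-1}T_b\quad(1\le b\le J),\qquad\widehat T_0:=T_0-\sum_{b=1}^J(\pi_b^{-1}-1)T_b.
\]
Then
\begin{equation}\label{lift}
\sum_{b=0}^JG^{(b)}(\ell)\,\widehat T_b=T_\ell\quad(0\le\ell\le J),\qquad\sum_{b=0}^J\widehat T_b=\sum_{\ell=0}^JT_\ell.
\end{equation}
By \eqref{E2}, $\|T_b\|\le2H(b)$, so the choice of $M_0$ gives $\|\widehat T_0-T_0\|\le\omega H(0)/3$. Thus every $\widehat T_bF$ is a positive multiple of a real polynomial $F'$ with
\begin{equation}\label{near}
\|F'-F(\bu(y_b,\cdot))\|\le\omega\|F\|.
\end{equation}

\emph{Step 5: positivity.} We claim that every $\widehat T_b$ preserves the cone
\[
\mathcal K:=\{F:\|F-F(\bo)\|\le F(\bo)\}.
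\]
It suffices to consider $F\in\mathcal K$ with $F(\bo)=1$. Then $\|F\|\le2$, and the Schwarz lemma on complex lines gives $|F(\bet)-1|\le|\bet|_*/s$ for $|\bet|_*\le s$. By \eqref{contract} and \eqref{near}, $\|F'-1\|\le\lambda+2\omega$ and $|F'(\bo)-1|\le3\omega$. Hence
\[
\|F'-F'(\bo)\|\le\lambda+5\omega=1-3\omega\le F'(\bo),
\]
which proves the claim. As $v_{\bo}=1\in\mathcal K$, the weights
\[
\varpi(b_1,\dots,b_n):=(\widehat T_{n,b_n}\cdots\widehat T_{1,b_1}1)(\bo),\qquad0\le b_k\le J,
\]
are nonnegative.

Since $\bu(1,\bo)=\bo$, we have $\sum_{\ell\ge0}(T_\ell F)(\bo)=F(\bo)$. For $F\in\mathcal K$, relations \eqref{lift}, \eqref{E1} and \eqref{tails} then give $\sum_b(\widehat T_bF)(\bo)\le(1+O(n^{-2}))F(\bo)$. Summing successively over $b_n,\dots,b_1$ shows that the total weight is at most $1+O(1/n)$.

\emph{Step 6: comparison of the laws.} For $\boldsymbol b=(b_1,\dots,b_n)$, let $\PP_{\boldsymbol b}$ be the law of the null process with coefficients $\ba$ and innovation laws $G^{(b_1)},\dots,G^{(b_n)}$. Thus
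\[
\PP_{\boldsymbol b}(x_1,\dots,x_n)=\prod_{k=1}^n\sum_{\ell\le x_k}G^{(b_k)}(\ell)\,Q(\bx_{k-1},x_k-\ell),
\]
where $\bx_k$ is the state of the path at time $k$. Suppose that all $x_k\le J$. By \eqref{lift} and \eqref{forward},
\[
\sum_{b=0}^J\ \sum_{\ell\le x_k}G^{(b)}(\ell)\,Q(\bx_{k-1},x_k-\ell)\,\widehat T_{k,b}\,v_{\bx_{k-1}}=P_k(\bx_{k-1},x_k)\,v_{\bx_k},
\]
where $P_k$ is the true transition law at time $k$. Apply this for $k=1,\dots,n$ and evaluate at $\bo$. We obtain the exact equality
\[
\sum_{\boldsymbol b}\varpi(\boldsymbol b)\PP_{\boldsymbol b}(x_1,\dots,x_n)=\PP(X_1=x_1,\dots,X_n=x_n)\qquad\text{whenever }\max_kx_k\le J.
\]
Consequently $\EE\varphi\le\sum_{\boldsymbol b}\varpi(\boldsymbol b)\EE_{\boldsymbol b}\varphi+\PP(\max_kX_k>J)$. Step 5 and \eqref{tails} complete the proof. \qed

\subsection{Proof of Corollary \ref{minimax}}

Apply Theorem \ref{upper} to both stretches. If $\Delta$ exceeds twice the radius given there, then $\cC_n$ is empty with probability tending uniformly to one. Together with Theorem \ref{level}, this gives the upper bounds.

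For the lower bounds, let $\ba$ be an interior point of $K$, and let the coefficients jump from $\ba$ to $\ba+\Delta\be_1$ at time $\lfloor n/2\rfloor$.

In (i), take Poisson innovations with mean 1, and compare with the same process without the jump. By the chain rule and data processing, the Kullback--Leibler divergence is at most $C\Delta^2\sum_k\EE X_{k-1}$, which is $O(n\Delta^2)$. Pinsker's inequality rules out $\Delta$ below a small multiple of $n^{-1/2}$.

In (ii), choose $\ba$ with $\rho_*(\ba)<1$, and take $H$ and $\Delta=\kappa/\log n$ from Theorem \ref{lower}. The law $H$ is compound Poisson. Suppose that $c\le H(0)\wedge H(1)$ and that $M$ is at least $M_0$ and at least the mean of $H$. Then the process belongs to $\mathrm{H_A}(\Delta)$, and the imitating processes belong to $\mathrm{H_0}$. Every test of level $\delta$ has power at most $\delta+O(1/n)<1-\delta$ for large $n$. \qed

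\section{Technical details}

\subsection{Moments of the process}

\begin{Lem}\label{moments}
Suppose that $|\bal_k|_1\le\bar\alpha<1$ for all $k$.
\begin{enumerate}
\item[\textup{(i)}] $\EE X_k\le M/(1-\bar\alpha)$ for all $k$.
\item[\textup{(ii)}] If the innovations have a common negative binomial law $H$, there are $t,C>0$, depending only on $\bar\alpha$ and $H$, such that $\EE\ee^{tX_k}\le C$ for all $k$.
\end{enumerate}
\end{Lem}

\begin{proof}
Part (i) follows by induction from $\EE X_k\le\bar\alpha\max_i\EE X_{k-i}+M$. For (ii), let $g$ be the generating function of $H$. Choose $t>0$ with $g(\ee^t)<\infty$ and $b:=\bar\alpha(\ee^t-1)/t<1$. We have
\[
\EE(\ee^{tX_k}\mid\cF_{k-1})\le g(\ee^t)\exp\Bigl((\ee^t-1)\sum_i\alpha_{i,k}X_{k-i}\Bigr).
\]
H\"older's inequality gives $\EE\ee^{tX_k}\le g(\ee^t)(\max_i\EE\ee^{tX_{k-i}})^b$. By induction, $\EE\ee^{tX_k}\le g(\ee^t)^{1/(1-b)}$.
\end{proof}

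\subsection{Proof of Proposition \ref{examples}}

For $a_i<1/2$ we have $\sup_{|w|<1}|\tilde a_i(w)|=a_i/(1-2a_i)$, which proves (i). Under the first condition of (ii), every $\bA(w)$ is dominated entrywise in modulus by one nonnegative companion matrix whose first row has sum less than one. That matrix has spectral radius less than one. If $a_p>1/3$, then $|\det\bA(w)|=|\tilde a_p(w)|>1$ for some $|w|<1$.

For (iii), put $\theta=a/(1-a)$ and $S(z)=z+\dots+z^p$, so that $\tilde a(w)=\theta w/(1+\theta w)$. The two cases are $\theta\mu_p>1$ and $\theta\mu_p<1$.

If $\theta\mu_p>1$, choose $|z|<1$ with $S(z)\ne0$ and $\theta|1-S(z)|>1$. Then $w=-1/(\theta(1-S(z)))$ lies in the unit disc, and $\tilde a(w)S(z)=1$. Hence $1/z$ is an eigenvalue of $\bA(w)$, and $\rho_*(\ba)>1$.

If $\theta\mu_p<1$, then $\theta<1$ because $\mu_p\ge1$, so the matrices $\bA(w)$ are bounded on the disc. Choose $t>1$ with $b:=\theta\max_{|z|=t}|1-S(z)|<1$. For arbitrary $|w_j|<1$, let $\bet^{(j)}=\bA(w_j)^\top\bet^{(j-1)}$ and $\psi_j=\tilde a(w_j)\eta_1^{(j-1)}$. For $j\ge p$ we have $\eta_i^{(j)}=\psi_j+\dots+\psi_{j-p+i}$. Therefore, for $j>p$,
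\[
\psi_j=-\theta w_j(\psi_j-\psi_{j-1}-\dots-\psi_{j-p}).
\]
By Parseval's identity, $\Psi_m:=(\sum_{j\le m}t^{2j}|\psi_j|^2)^{1/2}$ satisfies $\Psi_m\le C|\bet^{(0)}|+b\Psi_m$. Hence $|\bet^{(m)}|\le C't^{-m}|\bet^{(0)}|$ uniformly in the $w_j$, and $\rho_*(\ba)\le1/t<1$. \qed

\subsection{Innovations that depend on the past}\label{feedback}

We justify the first remark of Section 4. Let $\ba\in\cS$ with $\max_ia_i<1/2$, and choose $r$ with $\max_ia_i/(1-a_i)<r<1$. Let the true innovations be i.i.d.\ with law $H(\ell)=(1-r)r^\ell$ and generating function $g$, and suppose that $\max_k|\bal_k-\ba|\le\kappa/\log n$. Put
\[
G_k(\ell\mid\bx):=[w^\ell]\ g(w)\prod_i\Bigl(\frac{1-\alpha_{i,k}+\alpha_{i,k}w}{1-a_i+a_iw}\Bigr)^{x_i}.
\]
These numbers sum to one over $\ell$. In the submultiplicative norm $\sum_j|f_j|r^{-j}$ on power series, each fraction is within $C\kappa/\log n$ of 1. Hence
\[
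|G_k(\ell\mid\bx)-H(\ell)|\le H(\ell)\bigl((1+C\kappa/\log n)^{|\bx|_1}-1\bigr).
\]
Choose $J=O(\log n)$ as in \eqref{tails}. For $\kappa$ small enough, $0\le G_k(\ell\mid\bx)\le2H(\ell)$ whenever $|\bx|_1\le pJ$. Use $G_k(\cdot\mid\bX_{k-1})$ as the conditional law of $\varepsilon_k$ in these states, and $H$ in all others. The conditional means are at most $2r/(1-r)$. By \eqref{pgf}, the resulting process with constant coefficients $\ba$ has the same transitions as the true process until a count exceeds $J$. The two laws are therefore within $O(1/n)$ in total variation.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Berger, M.~A., \& Wang, Y. (1992). Bounded semigroups of matrices. \emph{Linear Algebra and its Applications, 166}, 21--27.
\item De, A., O'Donnell, R., \& Servedio, R.~A. (2019). Optimal mean-based algorithms for trace reconstruction. \emph{Annals of Applied Probability, 29}, 851--874.
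\item Dette, H., Wu, W., \& Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. \emph{Statistica Sinica, 29}, 611--643.
\item Diop, M.~L., \& Kengne, W. (2021). Epidemic change-point detection in general integer-valued time series. arXiv:2103.13336.
\item Heller, A. (1965). On stochastic processes derived from Markov chains. \emph{Annals of Mathematical Statistics, 36}, 1286--1291.
\item Kang, J., \& Lee, S. (2009). Parameter change test for random coefficient integer-valued autoregressive processes with application to polio data analysis. \emph{Journal of Time Series Analysis, 30}, 239--258.
\item Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. \emph{Advances in Neural Information Processing Systems, 37}.
\item Liu, Z., Hao, N., Niu, Y.~S., Xiao, H., \& Ding, H. (2025). Autocorrelation test under frequent mean shifts. arXiv:2510.21047.
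\item Mies, F. (2022). Functional estimation and change detection for nonstationary time series. arXiv:2212.00447.
\item Moitra, A., \& Saks, M. (2013). A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.
\item Nazarov, F., \& Peres, Y. (2016). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. arXiv:1612.03599.
\item Pap, G., \& T.~Szab\'o, T. (2013). Change detection in INAR($p$) processes against various alternative hypotheses. \emph{Communications in Statistics -- Theory and Methods, 42}, 1386--1405. arXiv:1111.2532.
\item Rota, G.-C., \& Strang, G. (1960). A note on the joint spectral radius. \emph{Indagationes Mathematicae, 22}, 379--381.
\item Wei, S., Xie, Y., \& Rahnev, D. (2021). Inferring serial correlation with dynamic backgrounds. arXiv:2101.10962.
\end{list}

\end{document}
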